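# Specification tests for the additive concurrent model based on martingale difference divergence under arbitrary observation designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated martingale difference divergence statistic for the concurrent model is known to be asymptotically normal when all curves are observed at the same instants and four moment and spectral conditions hold. We extend this theorem to curves observed at arbitrary, possibly disjoint, sets of instants, without imputation or a bandwidth. The null distribution is approximated by a weighted sum of centered chi-square variables, whatever the spectrum and with no explicit restriction on the number of covariates. For sparse data, the Hoeffding terms of orders three and four need not be negligible, and the wild bootstrap is inconsistent. We give a calibration that is consistent in both sparse and dense designs. For synchronous data, two of the four known conditions are removed and a third is weakened.

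***Key words—*** Asynchronous data, functional concurrent model, MDD, significance tests, sparse longitudinal data.

## 1 Introduction

In a concurrent model, a response curve depends on covariate curves $X=(X_1,\dots,X_p)$ through their current values:
$$Y(t)=m(t,X(t))+\varepsilon(t),\qquad t\in[0,1].\tag{1}$$
Before estimating $m$, one would like to know whether the covariates in a set $D\subset\{1,\dots,p\}$ have any main effect. The null hypothesis is
$$H_0:\ \mathbb E[Y(t)\mid X_j(t)]=\mathbb E[Y(t)]\quad\text{for almost every }t\text{ and every }j\in D.\tag{2}$$

Freijeiro-González, Febrero-Bande and González-Manteiga (2022), henceforth FFG, test (2) by integrating over time the martingale difference divergence (MDD) of Shao and Zhang (2014). Their Theorem 3.3 gives a standard normal limit under four conditions modeled on those of Zhang et al. (2018). It has two main restrictions. Its first condition asks for a diffuse covariance spectrum, which is impossible when the law of the curves does not change with the sample size. It also needs every curve at every instant. FFG interpolate a few missing values and leave sparse designs as an open problem.

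The spectral restriction can be handled with existing tools. Lee et al. (2020) obtain a non-normal limit for a functional MDD under a fixed law. Approximations valid for every spectrum go back to Rotar' (1979); see Wang and Xu (2022), Huang et al. (2023) and, for norms and maxima of $U$-statistics, Chakraborty and Das (2026) and Cai and Hu (2026).

Less is available on the second restriction. Mostafaiy and Dawood (2026) and Patilea and Saidi (2026) give bootstrap tests for the mean function of irregularly sampled curves. Hypothesis (2) differs in that it leaves both the mean of $Y(t)$ and the law of $X(t)$ unknown. Freijeiro-González (2023) approaches asynchronous data through a kernel-smoothed conditional distance covariance. Neykov et al. (2021) use binned fourth-order statistics for conditional independence, with independent observations.

In this paper we obtain the null distribution of an MDD statistic, and a consistent calibration, for designs in which no single curve dominates. These range from one visit per curve to complete observation, where the statistic is that of FFG. The difficulty is that a sparsely observed curve can be compared with only a few others. The cost of removing the unknown means is then as large as the leading term, so the usual reduction to a second-order $U$-statistic fails. We keep all Hoeffding terms and reduce them to a quadratic form in locally dependent vectors. The critical values come from the eigenvalues of a non-symmetric matrix. To our knowledge these two results, and the resulting test, are new.

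Several ingredients are borrowed. Differencing neighboring observations is due to Rice (1984), among others. Our covariance estimate is an off-diagonal version of the dyadic one of Fafchamps and Gubert (2007); see also Tabord-Meehan (2019). Menzel (2021) treats the double counting caused by bootstrapping pairs, and Gretton et al. (2009) calibrate with Gram eigenvalues. The proofs use the neighborhood expansion of Stein's method (Chen and Shao, 2004), the two-copy argument of Hoeffding (1952), and an extrapolation in the spirit of Cook and Stefanski (1994).

Section 2 writes the MDD in terms of pairs of curves. Section 3 contains the tests and the theorems, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Martingale difference divergence (MDD)

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent copies of $Z=(X,Y)$. Their law and the set $D$ may depend on $n$. Primes on random variables denote independent copies, $\|\cdot\|_q$ is the $L^q$ norm, and operators carry the Hilbert–Schmidt norm. Write $|x|=\sum_{j\in D}|x_j|$. We assume that $\mathbb E[(1+Y(t)^2)(1+|X(t)|)]$ is finite and integrable in $t$ for each $n$.

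Define $\phi:\mathbb R^p\to\mathbb H=L^2(\mathbb R)^D$ by
$$\phi(x)=\big(\sqrt2\,\{\mathbb I(x_j\le\cdot)-\mathbb I(0\le\cdot)\}\big)_{j\in D},$$
so that $\|\phi(x)-\phi(y)\|^2=2|x-y|$. Put
$$\mu(t)=\mathbb EY(t),\quad \nu(t)=\mathbb E\phi(X(t)),\quad \epsilon=Y-\mu,\quad W=\phi(X)-\nu,\quad\theta(t)=\mathbb E[\epsilon(t)W(t)].$$
Then
$$\sum_{j\in D}MDD^2(Y(t)\mid X_j(t))=-\mathbb E\big[\epsilon(t)\epsilon'(t)|X(t)-X'(t)|\big]=\|\theta(t)\|^2,\tag{3}$$
and (2) says that $\theta=0$ almost everywhere.

For two different curves, let
$$\Delta_{il}(t,t')=\tfrac12\{Y_i(t)-Y_l(t')\}\{\phi(X_i(t))-\phi(X_l(t'))\}.$$
Inner products of these contrasts are computed from distances, because
$$\langle\phi(x_1)-\phi(x_2),\phi(x_3)-\phi(x_4)\rangle=|x_1-x_4|+|x_2-x_3|-|x_1-x_3|-|x_2-x_4|.\tag{4}$$
Their mean is
$$\mathbb E\Delta_{il}(t,t')=\tfrac12\{\theta(t)+\theta(t')\}+\tfrac12\{\mu(t)-\mu(t')\}\{\nu(t)-\nu(t')\}.\tag{5}$$

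Consequently, the average of $\langle\Delta_{il}(t,t),\Delta_{qr}(t,t)\rangle$ over distinct $i,l,q,r$ is a symmetric unbiased estimator of (3). A symmetric estimator that is unbiased under all finitely supported laws is unique (Halmos, 1946). This average is therefore the $\mathcal U$-centered estimator $\sum_jMDD_n^2(Y(t)\mid X_j(t))$ used by FFG.

## 3 Significance tests based on MDD

Let $a=\{i,l\}$ range over the unordered pairs of curves. To each pair we attach a square-integrable contrast $g_a=g_a(Z_i,Z_l)$ in a separable Hilbert space, and we consider
$$Q=\sum_{a\cap b=\emptyset}\langle g_a,g_b\rangle .\tag{6}$$
For complete curves, $g_a$ is the function $t\mapsto\Delta_{il}(t,t)/(n-1)$ in $L^2([0,1];\mathbb H)$. Then
$$Q=\frac{n(n-2)(n-3)}{4(n-1)}\sum_{j\in D}\int_0^1MDD_n^2(Y(t)\mid X_j(t))\,dt,\tag{7}$$
a multiple of the numerator of FFG's statistic. Any quadrature rule that is a probability measure can replace $dt$. The contrasts for asynchronous data are defined in Section 3.2.

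### 3.1 MDD global significance test

Let $\Sigma=\operatorname{Cov}(\sum_ag_a)$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and assume $\sigma=\|\Sigma\|>0$. Define matrices indexed by pairs, a scale estimator and a studentized statistic by
$$\Gamma_{ab}=\langle g_a,g_b\rangle\,\mathbb I(a\cap b=\emptyset),\qquad B_{ab}=\mathbb I(a\cap b\ne\emptyset),$$
$$\hat\sigma^2=\max\{\operatorname{tr}[(B\Gamma)^2],0\},\qquad T=\frac{Q}{\sqrt2\,\hat\sigma}.$$
Pairs with $g_a\equiv0$ can be omitted, and $T=0$ if $\hat\sigma=0$. We work under either of the following conditions.

**Condition A (any design).**

- (A1) There are numbers $A_a=A_{il}\ge0$ with $\|\langle g_a,g_b'\rangle\|_3\le A_aA_b$ for all $a,b$. Put $d_i=\sum_{l\neq i}A_{il}$.
- (A2) $\max_id_i^2=o(\sum_id_i^2)$ and $\sum_id_i^2=O(\sigma)$.
- (A3) $\beta=\sum_a\|\mathbb Eg_a\|$ satisfies $\beta^2=o(\sigma)$.

**Condition B (complete curves).** The statistic is (7). With
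$$H=\int_0^1\epsilon(t)\epsilon'(t)\langle W(t),W'(t)\rangle\,dt,\qquad S^2=\mathbb EH^2>0,\qquad h=\mathbb E[H^2\mid Z],$$
- (B1) $\mathbb E|H|^3=o(nS^3)$ and $\mathbb Eh^{3/2}=o(n^{1/2}S^3)$;
- (B2) $\sum_{j,j'\in D}\int_0^1\mathbb V[Y(t)]^2\operatorname{dcov}(X_j(t),X_{j'}(t))^2\,dt=o(n^2S^2)$, where dcov is the distance covariance.

Throughout, $N_0,N_1,\dots$ are independent standard normal variables.

**Theorem 3.1.** *Assume $H_0$ and either Condition A or Condition B. As $n\to\infty$,*
$$\sup_x\Big|\mathbb P(Q\le x)-\mathbb P\Big(\sum_k\lambda_k(N_k^2-1)\le x\Big)\Big|\longrightarrow0\qquad\text{and}\qquad\hat\sigma/\sigma\longrightarrow^p1 .$$
*Moreover, $T\longrightarrow^dN(0,1)$ if and only if $\sum_k\lambda_k^4=o(\sigma^4)$.*

This contains Theorem 3.3 of FFG, reading their integrated kernel as $H$ and their variance as $S^2$.

- Their second condition is $\mathbb EH^4/n+\mathbb Eh^2=o(nS^4)$. It implies (B1) by the Cauchy–Schwarz inequality.
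- Their third condition is not needed, and their fourth is (B2).
- Under Condition B, $\|4\Sigma/n-\operatorname{Cov}(\epsilon W)\|=o(S)$. Their first condition is thus equivalent to $\sum_k\lambda_k^4=o(\sigma^4)$. It is necessary for normality, but is not needed for the test below.

Their normal limit follows by Slutsky's theorem for any ratio-consistent estimator of $S^2$. We do not use their estimator, since it targets the mean of the integrated square of the integrand of $H$, which in general exceeds $S^2$.

Condition (B2) cannot simply be deleted. Take constant curves with $X\sim\text{Bernoulli}(q)$, $Y=(1-X)R$, an independent random sign $R$, and $nq\to0$. Then (B1) holds, but $Q=0$ with probability tending to one.

To use Theorem 3.1, the law on its right-hand side has to be estimated.

**Algorithm 3.2 (Spectral calibration for the global test).**

1. Compute $Q$ and $\hat\sigma^2$.
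2. Let $x_1,x_2,\dots$ be the real parts of the eigenvalues of $B\Gamma$, in decreasing order of absolute value.
3. Set $\hat\lambda_k=\operatorname{sign}(x_k)\min\{|x_k|,(\hat\sigma^2-\sum_{j<k}x_j^2)_+^{1/2}\}$.
4. Obtain the p-value $\hat p=\mathbb P\{\sum_k\hat\lambda_k(N_k^2-1)\ge Q\mid\text{data}\}$.

Since $\sum_kx_k^2\ge\operatorname{tr}[(B\Gamma)^2]$, step 3 gives $\sum_k\hat\lambda_k^2=\hat\sigma^2$. For comparison, the wild bootstrap with one standard normal multiplier $e_i$ per curve uses
$$Q^*=\sum_{a,b}\eta_a\eta_b\Gamma_{ab},\qquad\eta_{\{i,l\}}=e_i+e_l .$$

**Theorem 3.3.**

1. *Under the assumptions of Theorem 3.1, $\hat p\longrightarrow^dU[0,1]$.*
2. *Under the same assumptions, the conditional law of $Q^*$ estimates the law of $Q$ consistently in Kolmogorov distance if and only if $\Upsilon=\sum_a\mathbb E[g_a\otimes g_a]$ satisfies $\|\Upsilon\|=o(\sigma)$.*
3. *Under (A1) alone, $\hat p\longrightarrow^p0$ whenever $\|\sum_a\mathbb Eg_a\|^2/\sum_id_i^2\to\infty$.*

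The criterion in part 2 holds under Condition B, and under Condition A when $\sum_aA_a^2=o(\sum_id_i^2)$. The cheaper wild bootstrap may be used in those cases. If each curve belongs to at most $K$ pairs with $g_a\not\equiv0$, then $\Sigma\preceq2K\Upsilon$. For bounded $K$ the wild bootstrap is therefore inconsistent.

### 3.2 Data measured at different time instants

Now curve $i$ is recorded only on a finite set $\mathcal T_i\subset[0,1]$. These sets are arbitrary; if they are random and independent of the curves, we condition on them. The recorded values may contain measurement error, and $H_0$ is required at the recorded instants.

A *visit* is a pair $(i,t)$ with $t\in\mathcal T_i$. We link visits as follows.

- *Tied links.* If $n_t\ge2$ curves are recorded at $t$, link every two of these visits with weight $w=1/(n_t-1)$.
- *Untied links (optional).* Sort the remaining visits by time. Link each to the next with weight $w=1/2$, unless both belong to the same curve.

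With $\omega_t=\mathbb I_{[t,2]}\in L^2[0,2]$, so that $\langle\omega_s,\omega_t\rangle=2-\max(s,t)$, define
$$g_{\{i,l\}}=\sum_{\text{links between }(i,t)\text{ and }(l,t')}w\,\Delta_{il}(t,t')\otimes\omega_{\min(t,t')}.\tag{8}$$
The factor $\omega$ allows links at different times to be combined, so four curves never have to share an instant.

Let $m_i\le|\mathcal T_i|$ be the total weight of the links of curve $i$. Let $\bar\pi$ be the probability measure that gives each visit time a mass proportional to the weight of its links. Our requirement on the design is that no curve dominates:
$$\max_im_i^2\Big/\sum_im_i^2\longrightarrow0.\tag{9}$$
This holds if the $m_i$ are positive and of the same order. If the number of visits per curve is bounded, it says exactly that the number of linked visits tends to infinity.

**Theorem 3.4.** *Assume (9), that $\mathbb E[(1+|Y(t)|^3)(1+|X(t)|^{3/2})]$ is bounded in $t$ and $n$, and one of the following.*

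*(a) The law of $Z$ is fixed. For some $\sigma$-field $\mathcal F$, the process $\chi(t)=\mathbb E[\epsilon(t)W(t)\mid\mathcal F]$ is mean-square continuous and has $\mathbb E\|\chi(t)\|^2>0$ for every $t$. If untied links are used, $\nu$ is continuous and $\sum_k\{\mu(t_{k+1})-\mu(t_k)\}^2$ is bounded over all partitions of $[0,1]$.*

*(b) Only tied links are used and $\max_i|\mathcal T_i|$ is bounded. Each recorded response contains a centered error independent of everything else. The variances of these errors and the quantities $\mathbb E\langle W(s),W'(t)\rangle^2$ are uniformly bounded away from zero.*

*Then Condition A holds under $H_0$, so the test of Algorithm 3.2 has asymptotically exact level. Its power tends to one in case (a) if $\bar\pi$ converges weakly to a measure charging $\{\theta\ne0\}$. It tends to one in case (b) if $\theta$ is constant in time with norm bounded away from zero.*

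In (a), $\mathcal F$ is typically generated by the latent curves, free of measurement error. The condition on $\mu$ allows all functions of bounded variation and all $1/2$-Hölder functions. No relation between $n$ and the numbers of visits is imposed.

Case (b) needs no regularity in time, and there (9) is necessary for consistent testing. Suppose there are $k$ tied visits. Consider the alternative in which $X(t)$ and $Y(t)$ equal a common random sign plus independent standard normal errors, independently over time. Build null models by fixing the sign at each untied instant and using independent signs for $X$ and $Y$ at tied instants. Averaging over the fixed signs gives a data law $P_0$ with $P_0\ge2^{-k}P_1$, where $P_1$ is the alternative. Thus no test has power above $2^k$ times its size. This is an elementary instance of the obstruction found by Shah and Peters (2020).

Condition A also covers growing dimension. Suppose only tied links are used, and the $X_j$ are i.i.d. processes independent of $Y$, each satisfying Theorem 3.4 together with $Y$. Given the responses, $\langle g_a,g_b'\rangle$ is a sum of $|D|$ independent centered terms, so its $L^3$ bound grows like $|D|^{1/2}$. Also, $\Sigma$ has $|D|$ identical diagonal blocks, so $\sigma$ grows by the same factor. Condition A therefore holds however fast $|D|$ grows, and $T\longrightarrow^dN(0,1)$ if $|D|\to\infty$.

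## 4 Discussion

The MDD test for the concurrent model does not require synchronous observation. One limit theorem and one calibration cover complete curves, grids with most values missing, and visit times that never coincide.

Some limitations remain. The visit times must be independent of the curves. Condition (A2) includes a lower bound on the variance, which can fail for long records with no dependence over time; Theorem 3.4 gives two situations where it holds. We prove no rates of convergence and report no numerical study. Finally, the eigenvalue problem in Algorithm 3.2 has one row per linked pair, so the wild bootstrap is preferable when Theorem 3.3 allows it.

## References

Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

Chakraborty, N. and Das, S. (2026). Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics. arXiv:2608.25463.

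Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* 32.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89.

Fafchamps, M. and Gubert, F. (2007). The formation of risk sharing networks. *J. Dev. Econ.* 83.

Freijeiro-González, L. (2023). PhD thesis, Universidade de Santiago de Compostela.

Freijeiro-González, L., Febrero-Bande, M. and González-Manteiga, W. (2022). Novel specification tests for additive concurrent model formulation based on martingale difference divergence. arXiv:2208.00701, whose numbering we follow. Revised version in *TEST* (2023).

Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. (2009). A fast, consistent kernel two-sample test. *NeurIPS* 22.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

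Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Huang, K. H., Liu, X., Duncan, A. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *COLT*.

Lee, C. E., Zhang, X. and Shao, X. (2020). Testing conditional mean independence for functional data. *Biometrika* 107.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

Mostafaiy, B. and Dawood, M. A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* 49.

Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

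Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* 12.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Shao, X. and Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *J. Amer. Statist. Assoc.* 109.

Tabord-Meehan, M. (2019). Inference with dyadic data: asymptotic behavior of the dyadic-robust t-statistic. *J. Bus. Econom. Statist.* 37.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* 109.

Zhang, X., Yao, S. and Shao, X. (2018). Conditional mean and quantile dependence testing in high dimension. *Ann. Statist.* 46.

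## A Appendix

Constants $C,c>0$ do not depend on $n$. We use two standard inequalities.

- *Burkholder.* For martingale differences, $\|\sum R_k\|_3\le C(\sum\|R_k\|_3^2)^{1/2}$.
- *Rosenthal.* For independent centered variables, $\mathbb E|\sum R_k|^3\le C\{\sum\mathbb E|R_k|^3+(\sum\mathbb ER_k^2)^{3/2}\}$.

For Hilbert-valued variables,
$$\|\mathbb E[R_1\otimes R_2]\|^2=\mathbb E[\langle R_1,R_1'\rangle\langle R_2,R_2'\rangle].$$
In particular, $R\mapsto\|\operatorname{Cov}R\|^{1/2}$ is subadditive, by the Cauchy–Schwarz inequality.

In Sections A.1–A.4 we assume the hypotheses of Theorem 3.1 and rescale so that $\sigma=1$.

### A.1 Hoeffding decomposition

We treat the statistic and its bootstrap versions together. Fix $s_1,s_2\in\mathbb R$ and $u\ge0$, on which constants may depend. Consider either of two centered arrays $f_a$, each with a bilinear form $\mathfrak b$.

- (I) $f_a=g_a-\mathbb Eg_a$ and $\mathfrak b=s_1\langle\cdot,\cdot\rangle$.
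- (II) Let $\eta_a=e_i+e_l+\sqrt u\,e_a$, where all $e$'s are i.i.d. standard normal and independent of the data. With two independent copies of $\eta$, put $f_a=(\eta_a^{(1)}g_a,\eta_a^{(2)}g_a)$ and $\mathfrak b(x,y)=s_1\langle x_1,y_1\rangle+s_2\langle x_2,y_2\rangle$. The multipliers $e_i$ are regarded as part of $Z_i$.

For independent centered $R_1,R_2$, we have $\mathbb E\,\mathfrak b(R_1,R_2)^2\le C\|\operatorname{Cov}R_1\|\,\|\operatorname{Cov}R_2\|$. Define
$$Q_f=\sum_{a\cap b=\emptyset}\mathfrak b(f_a,f_b),\qquad\xi_i^l=\mathbb E[f_{\{i,l\}}\mid Z_i],$$
$$V_{\{i\}}=\sum_{l\ne i}\xi_i^l,\qquad V_{\{i,l\}}=f_{\{i,l\}}-\xi_i^l-\xi_l^i .$$
Below, $x,y,z$ range over singletons and pairs. The $V_x$ are centered and pairwise uncorrelated, and $\sum_xV_x=\sum_af_a$.

We claim that there are weights $A_{il}$ and $v_x$, with $v_{\{i\}}=d_i=\sum_lA_{il}$, such that
$$\|\operatorname{Cov}\xi_i^l\|\le CA_{il}^2,\quad\|\operatorname{Cov}V_x\|\le Cv_x^2,\quad\sum_xv_x^2\le C,\quad\iota^2:=\max_j\sum_{x\ni j}v_x^2\to0.\tag{10}$$

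Under Condition A, take $v_a=A_a$. The covariances of $\xi_i^l$ and $V_a$ are dominated by that of $f_a$, whose norm is $\|\langle f_a,f_a'\rangle\|_2\le CA_a^2$. The rest follows from subadditivity, (A2) and $\sum_lA_{il}^2\le d_i^2$.

Under Condition B,
$$2(n-1)g_{\{i,l\}}=\epsilon_iW_i+\epsilon_lW_l-\epsilon_iW_l-\epsilon_lW_i .$$
We have $\|\operatorname{Cov}(\epsilon W)\|=S$. Put $\Xi=\operatorname{Cov}(\epsilon_1W_2)$. By Jensen's inequality and (B2),
$$\|\Xi\|^2\le\int_0^1\mathbb V[Y(t)]^2\,\mathbb E\langle W(t),W'(t)\rangle^2dt=o(n^2S^2),$$
because $\mathbb E\langle W(t),W'(t)\rangle^2=\sum_{j,j'}\operatorname{dcov}(X_j(t),X_{j'}(t))^2$. Hence $\|\Sigma-\frac n4\operatorname{Cov}(\epsilon W)\|=o(nS)$ and $nS\to4$. Now (10) holds with
$$A_{il}=\frac{S^{1/2}}{n-1},\qquad v_a=\frac{(S+\|\Xi\|)^{1/2}}{n-1}.$$
In this case $\sum_av_a^2\to0$, and therefore $\|\Upsilon\|\to0$.

Next put $Q^\circ=\sum_{x\cap y=\emptyset}\mathfrak b(V_x,V_y)$. Each summand has mean zero when any one curve in $x\cup y$ is integrated out, together with the multipliers involving that curve. Summands with different unions $x\cup y$ are thus orthogonal, and each union arises at most six times.

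The difference $Q^\circ-Q_f$ has two kinds of terms, with the same orthogonality:

- $\mathfrak b(\xi_i^q,\xi_l^r)$ with $i\ne l$, and with $q=l$, $r=i$ or $q=r$;
- $\mathfrak b(\xi_i^q,V_{\{l,r\}})$ with $i\notin\{l,r\}$ and $q\in\{l,r\}$.

Let $A$ be the matrix $(A_{il})$ with zero diagonal. Its operator norm is at most $\max_id_i\le\iota$, and $\sum A_{il}^2\le C$. Therefore
$$\mathbb E(Q^\circ-Q_f)^2\le C\sum_{i,l}\{A_{il}(d_i+d_l)+(A^2)_{il}\}^2+C\sum_{\{l,r\}}v_{\{l,r\}}^2\sum_i(A_{il}+A_{ir})^2\le C\iota^2.\tag{11}$$

### A.2 Gaussian replacement

Let $\tilde V_x$ be independent centered Gaussian vectors with the covariances of the $V_x$, independent of everything else. Put $V_x(s)=\sqrt s\,V_x+\sqrt{1-s}\,\tilde V_x$, and let $V_x^\sharp$ stand for either $V_x$ or $\tilde V_x$.

Fix a family $\mathcal X$ of indices in which each member intersects at most $K$ members, itself included. Let $I_1(x)$ consist of the members that intersect $x$, and $I_2(x)$ of those that intersect a member of $I_1(x)$. Define
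$$q(s)=\sum_{x,y\in\mathcal X,\ x\cap y=\emptyset}\mathfrak b(V_x(s),V_y(s)).$$

**Lemma A.1.** *Suppose that for each $x\in\mathcal X$:*

- *$\rho_x$ bounds $\|\sum_{z\in I}\mathfrak b(V_y^\sharp,V_z(s))\|_3$ for all $s\in[0,1]$, $y\in I_2(x)$ and $I\subset\mathcal X\setminus I_1(y)$;*
- *$\tau_x$ bounds $\|\mathfrak b(V_y^\sharp,V_z^\sharp)\|_2$ for all disjoint $y,z\in I_2(x)$.*

*Then $|\mathbb Ee^{\mathrm iq(1)}-\mathbb Ee^{\mathrm iq(0)}|\le C_K\sum_x(\rho_x^3+\rho_x\tau_x)$.*

*Proof.* Put $\dot V_x=V_x/\sqrt s-\tilde V_x/\sqrt{1-s}$. For a given $x$ and $k=1,2$, let $F_k=\sum_{z\notin I_k(x)}V_z(s)$, and let $q_k$ collect the terms of $q=q(s)$ with both indices outside $I_k(x)$. Then
$$\frac d{ds}\mathbb Ee^{\mathrm iq}=\mathrm i\sum_x\mathbb E[\mathfrak b(\dot V_x,F_1)e^{\mathrm iq}].$$

Fix $x$ and write $R=q-q_1$ and $R_0=2\sum_{y\in I_1(x)}\mathfrak b(V_y(s),F_2)$. The hypotheses give
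$$\|R\|_3+\|R_0\|_3+\|q_1-q_2\|_3\le C_K\rho_x,\qquad\|R-R_0\|_2\le C_K\tau_x .$$
With $\gamma=\{s(1-s)\}^{-1/2}$, they also give
$$\|\mathfrak b(\dot V_x,F_k)\|_3\le C\gamma\rho_x,\qquad\|\mathfrak b(\dot V_x,F_1-F_2)\|_2\le C_K\gamma\tau_x .$$

Since $\dot V_x$ is centered and independent of $(F_1,q_1)$, the $x$th expectation equals
$$\mathbb E[\mathfrak b(\dot V_x,F_1)e^{\mathrm iq_1}(e^{\mathrm iR}-1)].$$
Replace in turn $e^{\mathrm iR}-1$ by $\mathrm iR$, $R$ by $R_0$, $F_1$ by $F_2$, and $q_1$ by $q_2$. By Hölder's inequality, the total error is at most $C_K\gamma(\rho_x^3+\rho_x\tau_x)$. What remains is
$$2\mathrm i\sum_{y\in I_1(x)}\mathbb E[\mathfrak b(\dot V_x,F_2)\,\mathfrak b(V_y(s),F_2)\,e^{\mathrm iq_2}].$$
The variables indexed by $I_1(x)$ are independent of $(F_2,q_2)$, and
$$\mathbb E[\dot V_x\otimes V_y(s)]=\mathbb E[V_x\otimes V_y]-\mathbb E[\tilde V_x\otimes\tilde V_y]=0.$$
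So the remaining sum vanishes. Integration over $s$ completes the proof. ∎

**Proposition A.2.** *Let $\mathbb G$ be centered Gaussian with covariance $\operatorname{Cov}(\sum_af_a)$. Then*
$$\mathbb Ee^{\mathrm iQ_f}-\mathbb Ee^{\mathrm i\{\mathfrak b(\mathbb G,\mathbb G)-\mathbb E\mathfrak b(\mathbb G,\mathbb G)\}}\longrightarrow0.$$

*Proof.* Take $\mathbb G=\sum_x\tilde V_x$, and let $\tilde Q^\circ$ be $Q^\circ$ with $\tilde V$ in place of $V$. The centered Gaussian form differs from $\tilde Q^\circ$ by the centered terms with $x\cap y\ne\emptyset$. These are orthogonal for different unordered $\{x,y\}$, so their sum has variance at most
$$C\sum_j\Big(\sum_{x\ni j}v_x^2\Big)^2\le C\iota^2.$$
By (11), it remains to compare $Q^\circ$ with $\tilde Q^\circ$.

*Condition A.* Fix $\delta>0$ and call $\{i,l\}$ *heavy* if $A_{il}>\delta\max(d_i,d_l)$. The other pairs satisfy
$$\sum v_a^2\le\delta\sum_{\{i,l\}}A_{il}(d_i+d_l)=\delta\sum_id_i^2\le C\delta.$$
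By orthogonality, deleting them changes $Q^\circ$ and $\tilde Q^\circ$ by at most $C\sqrt\delta$ in $L^2$. Each curve lies in at most $1/\delta$ heavy pairs. Hence Lemma A.1 applies to the singletons and heavy pairs, with $K$ depending only on $\delta$.

For disjoint $y,z$, (A1) and the contraction property of conditional expectation give $\|\mathfrak b(V_y,V_z)\|_3\le Cv_yv_z$. Replacing one argument by its Gaussian counterpart makes the form conditionally normal, with the same conditional variance. By Jensen's inequality, this increases the $L^3$ norm by at most a constant factor. The bound thus holds for $V^\sharp$ as well.

Any $I\subset\mathcal X\setminus I_1(y)$ splits into at most $K$ classes of mutually disjoint indices. Within a class, the terms $\mathfrak b(V_y^\sharp,V_z(s))$ are independent and centered given $V_y^\sharp$. Burkholder's inequality allows $\rho_x=C_K\bar v_x$ and $\tau_x=C\bar v_x^2$, where $\bar v_x=\max_{y\in I_2(x)}v_y$. The error in Lemma A.1 is at most $C_K\sum_xv_x^3\le C_K\iota$. Let $n\to\infty$ and then $\delta\to0$.

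*Condition B.* Since $\sum_av_a^2\to0$, all pairs can be deleted. The singletons are independent, so $K=1$ and $\tau_x=0$. Here $V_{\{i\}}$ is $\epsilon_iW_i/2$, multiplied in case (II) by the two multipliers. Rosenthal's inequality, applied given $V_y^\sharp$, allows
$$\rho_x^3=C(n\mathbb E|H|^3+n^{3/2}\mathbb Eh^{3/2}).$$
This also covers Gaussian arguments, by conditional normality and $S^3\le\mathbb Eh^{3/2}$. Since $nS\to4$, (B1) gives $n\rho_x^3\to0$. ∎

### A.3 Asymptotic distribution under the null

We first record a fact about Gaussian quadratic forms. Suppose real sequences $(\ell_k^{(n)})_k$ are nonincreasing in absolute value, converge termwise to $(\ell_k)$, and satisfy $\sum_k(\ell_k^{(n)})^2\to L<\infty$. Then
$$\sum_k\ell_k^{(n)}(N_k^2-1)\longrightarrow^d\sum_k\ell_k(N_k^2-1)+\Big\{2\Big(L-\sum_k\ell_k^2\Big)\Big\}^{1/2}N_0.\tag{12}$$
Indeed, the cumulant of order $r\ge2$ on the left is $2^{r-1}(r-1)!\sum_k(\ell_k^{(n)})^r$. For $r\ge3$ it converges by dominated convergence, because $|\ell_k^{(n)}|\le Ck^{-1/2}$. The limit law is determined by its moments. It is continuous if $L>0$, and normal only if every $\ell_k$ is zero.

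Let $Q_f$ be as in (I), with $s_1=1$. Under Condition B, $Q=Q_f$. Under Condition A, every partial sum of the $f_a$ has covariance norm at most $\sum_{a\cap b\ne\emptyset}A_aA_b\le C$. Since
$$Q-Q_f=2\sum_b\Big\langle\mathbb Eg_b,\sum_{a:\,a\cap b=\emptyset}f_a\Big\rangle+\sum_{a\cap b=\emptyset}\langle\mathbb Eg_a,\mathbb Eg_b\rangle,\tag{13}$$
we obtain $\|Q-Q_f\|_2\le C\beta+\beta^2\to0$.

It suffices to prove each assertion along some subsequence of any given subsequence. We may therefore assume $\lambda_k\to\lambda_k^\infty$ for every $k$. By Proposition A.2 and (12), both $Q$ and $\sum_k\lambda_k(N_k^2-1)$ converge to the same continuous law, with distribution function $F_\infty$. Pólya's theorem gives the first assertion of Theorem 3.1.

The limit is normal exactly when all $\lambda_k^\infty$ vanish, that is, when $\sum_k\lambda_k^4\to0$. This proves the assertion on $T$ once $\hat\sigma\to^p1$, which is shown next.

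### A.4 Consistency of the calibration

For real $u$, put
$$B_u=B+(u+1)I,\qquad\Sigma(u)=\sum_{a,b}(B_u)_{ab}\,\mathbb E[g_a\otimes g_b].$$
For $u\ge0$, the multipliers in (II) have covariance matrix $B_u$. The sum $\sum_af_a$ then has covariance $\Sigma(u)\oplus\Sigma(u)$, whose norm is bounded by (10). Moreover,
$$\|\Sigma(-1)-\Sigma\|\le\beta^2\to0,\qquad\Sigma(0)=\Sigma(-1)+\Upsilon,$$
where $\beta=0$ under Condition B.

**Traces.** Pass to a subsequence along which the eigenvalues and the norm of $\Sigma(u)$ converge for every integer $u\ge0$. Let $\varphi_u$ be the characteristic function of the corresponding limit (12). Let $\varphi_u^*$ be the conditional characteristic function of $\eta^\top\Gamma\eta$ given the data.

Proposition A.2, with $(s_1,s_2)=(s,0)$ and $(s,-s)$, gives
$$\mathbb E\varphi_u^*(s)\to\varphi_u(s),\qquad\mathbb E|\varphi_u^*(s)|^2\to|\varphi_u(s)|^2.$$
Hence $\mathbb E\int|\varphi_u^*-\varphi_u|^2e^{-s^2}ds\to0$. Along a further subsequence, the conditional laws converge weakly almost surely, for all integers $u\ge0$.

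Given the data, $\eta^\top\Gamma\eta$ is a Gaussian quadratic form with mean $\operatorname{tr}(B_u\Gamma)=0$. Its fourth moment is at most 15 times its squared variance. By the Paley–Zygmund inequality, weak convergence forces the variances to stay bounded. All higher moments are then bounded, so all cumulants converge. Thus, almost surely,
$$\operatorname{tr}[(B_u\Gamma)^r]-\operatorname{tr}[\Sigma(u)^r]\longrightarrow0\qquad(r\ge2,\ u=0,1,2,\dots).\tag{14}$$

The left side is a polynomial in $u$ of degree at most $r$. By Lagrange interpolation, (14) also holds at $u=-1$, although no real multipliers need have covariance $B_{-1}=B$. We conclude that
$$\hat\sigma^2\to1,\qquad\operatorname{tr}[(B\Gamma)^r]\to\sum_k(\lambda_k^\infty)^r\quad(r\ge3).\tag{15}$$
This completes the proof of Theorem 3.1.

**Eigenvalues.** Let $P$ be the incidence matrix of pairs against curves, so that $PP^\top=B+I$. Put $M=[P\ \ I]$ and $J=\operatorname{diag}(I,-I)$. Then $B=MJM^\top$ and $B_1=MM^\top$. The eigenvalues $z_k$ of $B\Gamma$ agree, apart from zeros, with those of $JM^\top\Gamma M$. Schur's inequality bounds the sum of their squared moduli by the squared Frobenius norm:
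$$\sum_k|z_k|^2\le\|M^\top\Gamma M\|^2=\operatorname{tr}[(B_1\Gamma)^2].\tag{16}$$
By (14), the right side is almost surely bounded.

Fix a sample point where these statements hold. Order the $z_k$ by decreasing modulus and pad with zeros, so that $|z_k|\le Ck^{-1/2}$. Any termwise subsequential limit $(z_k^\infty)$ satisfies
$$\sum_k(z_k^\infty)^r=\sum_k(\lambda_k^\infty)^r\qquad(r\ge3),$$
by (15) and dominated convergence. The meromorphic functions
$$\sum_k\frac{(z_k^\infty)^3}{1-wz_k^\infty}\qquad\text{and}\qquad\sum_k\frac{(\lambda_k^\infty)^3}{1-w\lambda_k^\infty}$$
therefore coincide. Comparing poles and residues shows that $z_k^\infty=\lambda_k^\infty$ for all $k$.

It follows that $z_k\to\lambda_k^\infty$ uniformly in $k$. The same then holds for the sorted real parts $x_k$. Since $\sum_k(\lambda_k^\infty)^2\le1$ and $\hat\sigma^2\to1$, step 3 of the algorithm gives $\hat\lambda_k\to\lambda_k^\infty$ and $\sum_k\hat\lambda_k^2\to1$. By (12), the estimated distribution function converges uniformly to $F_\infty$. Hence $\hat p=1-F_\infty(Q)+o_P(1)$, which proves part 1 of Theorem 3.3.

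**Wild bootstrap.** The conditional law of $Q^*$ converges to the limit (12) associated with $\Sigma+\Upsilon$. If $\|\Upsilon\|\to0$, this limit is $F_\infty$. Conversely, equality of the two limits forces equality of their variances, so $\|\Sigma+\Upsilon\|\to1$. Both operators are positive, and therefore $\|\Sigma+\Upsilon\|^2\ge1+\|\Upsilon\|^2$. This proves part 2.

### A.5 Analysis under alternatives

Assume (A1) only, rescale so that $\sum_id_i^2=1$, and put $\vartheta=\sum_a\mathbb Eg_a$. For $a=\{i,l\}$, let $\vartheta_a=\sum_{b:\,b\cap a\ne\emptyset}\mathbb Eg_b$. Since $\|\mathbb Eg_b\|\le A_b$, we have $\|\vartheta_a\|\le d_i+d_l$.

With $f_a$ as in (I) and $s_1=1$, identity (13) reads
$$Q=Q_f+\|\vartheta\|^2+2\Big\langle\vartheta,\sum_af_a\Big\rangle-\sum_a\langle2f_a+\mathbb Eg_a,\vartheta_a\rangle.$$
The bounds of Section A.1 remain valid with $\iota\le\sqrt2$, so $Q_f=O_P(1)$. The third term is $O_P(\|\vartheta\|)$. The last sum has $L^2$ norm at most $C\sum_aA_a(d_i+d_l)=C$. Thus $Q/\|\vartheta\|^2\to^p1$ when $\|\vartheta\|\to\infty$.

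The $(x,y)$ entry of $M^\top\Gamma M$ has $L^2$ norm at most $v_xv_y$. By (16), $\hat\sigma=O_P(1)$. On $\{Q>0\}$, Chebyshev's inequality gives $\hat p\le2\hat\sigma^2/Q^2\to^p0$. This proves part 3 of Theorem 3.3.

### A.6 Proof of Theorem 3.4

Write $m_+^2=\sum_im_i^2$. Each nonzero $m_i$ is at least $1/2$. Hence $m_+\to\infty$ by (9), and the number of untied links is at most $\sum_im_i\le2m_+^2$.

The moment assumption bounds $\mathbb E\|\Delta_{il}(t,t')\|^3$ uniformly. So (A1) holds with $A_a$ equal to a constant times the total link weight of $a$, and $d_i=Cm_i$. It remains to show, under $H_0$, that $\beta=o(m_+)$ and $\sigma\ge cm_+^2$.

**Bias.** Tied links have mean zero by (5). The untied links span intervals with disjoint interiors. Call such a link *long* if
$$|\mu(t)-\mu(t')|+\|\nu(t)-\nu(t')\|+|t-t'|^{1/2}>\delta.$$
The assumptions in (a) bound the number of long links by a constant $K_\delta$. By (5) and the Cauchy–Schwarz inequality,
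$$\beta^2\le C\sum\{\mu(t)-\mu(t')\}^2\sum\|\nu(t)-\nu(t')\|^2\le C(\delta^2m_+^2+K_\delta),$$
where both sums run over the untied links. Since $\delta$ is arbitrary, $\beta=o(m_+)$.

**Variance.** For array (I), $\Sigma\succeq\sum_i\operatorname{Cov}V_{\{i\}}$. A link from $(i,t)$ to $(l,t')$ contributes to $V_{\{i\}}$ the term
$$\tfrac w2\big[\epsilon_i(t)W_i(t)+\{\mu(t)-\mu(t')\}W_i(t)+\epsilon_i(t)\{\nu(t)-\nu(t')\}\big]\otimes\omega_{\min(t,t')}.$$
For $m_i>0$, let $\pi_i$ be the distribution of the visit times of curve $i$, weighted by their links. Put
$$V_i^0=\frac{m_i}2\int\epsilon_i(t)W_i(t)\otimes\omega_t\,\pi_i(dt).$$
With tied links only, $V_{\{i\}}=V_i^0$. In general, separating the long links gives
$$\sum_i\mathbb E\|V_{\{i\}}-V_i^0\|^2\le C(\delta^2m_+^2+K_\delta^2).$$
Since $\sum_i\mathbb E\|V_i^0\|^2\le Cm_+^2$, the sums of the two covariances differ by $o(m_+^2)$ in norm. It suffices to bound $\|\sum_i\operatorname{Cov}V_i^0\|$ from below.

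In case (a), $\operatorname{Cov}V_i^0\succeq m_i^2\Psi(\pi_i)/4$, where
$$\Psi(\pi)=\operatorname{Cov}\int\chi(t)\otimes\omega_t\,\pi(dt).$$
The map $\Psi$ is continuous on the weakly compact set of probability measures on $[0,1]$. It never vanishes. Otherwise $\int_{[0,x]}\chi\,d\pi=0$ for almost every $x\in[0,2]$, and then for every $x\in[0,1]$ by right-continuity. This would give $\chi=0$ $\pi$-almost everywhere, contrary to (a).

Choose an injective positive operator $R$ with $\|R\|=1$. The function $\operatorname{tr}[R\Psi(\pi)]$ is continuous and positive, so it is at least some $c>0$. Consequently,
$$\Big\|\sum_i\operatorname{Cov}V_i^0\Big\|\ge\sum_i\operatorname{tr}[R\operatorname{Cov}V_i^0]\ge cm_+^2/4.$$

In case (b), the independent errors give
$$\sum_i\operatorname{Cov}V_i^0\succeq c\sum\operatorname{Cov}(W(t)\otimes\omega_t),$$
with the last sum running over the $k=\sum_im_i$ tied visits. Any two of its terms have Hilbert–Schmidt inner product $\langle\omega_s,\omega_t\rangle^2\,\mathbb E\langle W(s),W'(t)\rangle^2\ge c$. Its norm is thus at least $ck$. Since the $m_i$ are bounded, $k\ge cm_+^2$.

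**Power.** In case (a), $\theta=\mathbb E\chi$ is continuous. By (5) and the bound on the number of long links,
$$\frac{\sum_a\mathbb Eg_a}{\sum_im_i}=\frac12\int\theta(t)\otimes\omega_t\,\bar\pi(dt)+o(1).$$
The limit is nonzero by the right-continuity argument above. In case (b) the identity is exact, and the norm of its right side is at least $\|\theta\|/2$. Finally,
$$\frac{(\sum_im_i)^2}{m_+^2}\ge\frac{m_+^2}{\max_im_i^2}\longrightarrow\infty,$$
so part 3 of Theorem 3.3 applies. ∎
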